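\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\HH}{\mathcal H}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{Maximal Supercapacitor Storage at Prescribed Interfacial Area:\\
A Sharp Law and the Necessity of Hierarchical Electrodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much charge the best three-dimensional electrode of given
interfacial area can store in the nonlinear Poisson--Boltzmann model, at any
fixed voltage. Let $\epsilon_m$ be the dielectric coefficient of the electrode,
$a$ its area in excess of a flat interface, and $X=\epsilon_ma^2$. Over all
shapes and topologies, the optimal charge falls short of an explicit saturation
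value by an amount comparable to $\epsilon_m^{-1}+\log^3(e+X)/(1+X)$. As $a\to0$
and $X\to\infty$, the shortfall is asymptotic to $A_*X^{-1}\log^3X$, where $A_*$
is explicit up to one universal constant of branched transport. Nearly optimal
electrodes must contain at least a constant times $\log X$ different
thicknesses. For the area-penalized design problem with $\epsilon_m\to\infty$,
the stored charge saturates although the total area tends to that of a flat
electrode.
\end{abstract}

\section{Introduction}
A supercapacitor holds its charge in the double layers between electrode and
electrolyte. Electrodes are therefore made porous, and interfacial area is the
customary measure of their quality. Shape and topology optimization turn this
rule into a design procedure \cite{LZZ,Roy}. Recently, Li, Ji, Zhou and Zhu
\cite{LJZZ} described the electrode as a material with a large dielectric
coefficient $\epsilon_m$. They maximize the net charge of a modified steady-state
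Poisson--Nernst--Planck (PNP) system under a volume constraint and a phase field
penalty on area. They study existence of minimizers and compute porous designs,
whose gain they attribute to a larger interface. Two questions lie behind such
computations. How much charge can the best electrode of a given area store, and
what must it look like?

Related questions have been studied for other media. Thin perfect conductors can
have a volumetric effect \cite{CM}. For finite conductivity, trees were proposed
as optimal collectors of a distributed source \cite{Bejan}, but lamellar designs
outperform them when area is free \cite{YWS}. With an area penalty, scaling laws
are known for a flux crossing a slab, in superconductors \cite{CCKO} and in
compliance minimization \cite{PW}, and a branched transport limit was derived in
\cite{CGOS}. For networks without thickness \cite{BCM,Gilbert,Xia}, the Lebesgue
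measure cannot be irrigated at the critical exponent \cite{DS}, and Bethuel
\cite{Bethuel} proved a logarithmic lower bound for irrigating a grid. These are
the closest results we know. They do not bound the performance of a solid
electrode in terms of its area.

In this work we answer the first question, and give necessary conditions for the
second, in a sharp interface version of the model of \cite{LJZZ} with a blocking
collector and a separator. Let $\delta_*$ be the difference between the
saturation charge and the best charge obtainable with area $1+a$, where a flat
electrode has area $1$. Put $X=\epsilon_ma^2$. We prove that
\[
\delta_*\asymp\frac1{\epsilon_m}+\frac{\log^3(e+X)}{1+X}
\]
for all areas and contrasts (Theorem~\ref{law}), and that
\[
\delta_*\sim\pi(c^\infty)^2\sinh(2g)\,(\beta V_0)^3\,\frac{\log^3X}{X}
\qquad\text{as }a\to0,\ X\to\infty
\]
(Theorem~\ref{sharp}). Here $g$ is the voltage, $c^\infty$ the reservoir
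concentration, $V_0$ the electrolyte volume, and $\beta$ a universal constant.
The voltage need not be small. An electrode with only $m$ thicknesses has a
shortfall of order at least $X^{-m/(m+1)}$, so hierarchy is necessary
(Theorem~\ref{hier}). We also find the asymptotic minimum of the area-penalized
problem (Theorem~\ref{penal}).

The mechanism is as follows. Per unit length, a branch of radius $r$ carrying an
electric flux $q$ has area $2\pi r$ and field energy proportional to
$q^2/(\epsilon_mr^2)$. Optimizing gives $r\propto q^{2/3}$ and a cost
proportional to $q^{2/3}$. This computation for a single branch is well known
(see \cite{Bennett}), and the radii obey Rall's rule for dendrites \cite{Rall}.
The exponent $2/3$ is exactly critical in three dimensions, so every generation
of branches costs the same. The main task is to show that no set of finite
perimeter beats such a tree, with the sharp constant, over an unbounded number
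of scales.

Section~2 sets up the model and collects preliminary estimates. Section~3
constructs electrodes. Section~4 proves the scaling law and the necessity of
hierarchy. Section~5 establishes the sharp asymptotics, and Section~6 concludes.

\section{Model setting}
\subsection{Sharp interface model}
Let $\omega=(0,1)^2$ and $\Omega=(-s,1)\times\omega$ with $s>0$. The design
region is $D=(0,1)\times\omega$, and we write $D_h=(0,h)\times\omega$. The
separator $S=(-s,0)\times\omega$ is filled with electrolyte and meets $D$ along
$\Sigma=\{0\}\times\omega$. The reservoir is $\Gamma_{\rm in}=\{-s\}\times\omega$
and the collector is $\Gamma_2=\{1\}\times\omega$. Let $H^1_{d,0}$ consist of the
functions in $H^1(\Omega)$ that vanish on $\Gamma_{\rm in}\cup\Gamma_2$.

Fix $V_0\in(0,1)$. An \emph{electrode} is a set $E\subset D$ of finite perimeter
with $|D\setminus E|=V_0$. We write $P(E;U)$ for its perimeter in an open set
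$U$. Its interfacial area is
\[
P(E):=P(\widetilde E;\R\times\omega),\qquad
\widetilde E:=E\cup([1,\infty)\times\omega).
\]
Thus $P(E)\ge1$, with equality for the flat electrode $D\setminus D_{V_0}$. For
$a\ge0$ let $\mathcal A(a)$ be the set of electrodes with $P(E)\le1+a$. The
dielectric coefficient $\epsilon_E$ equals $\epsilon_m$ in $E$ and $\epsilon_0$
elsewhere, where $\epsilon_m\ge\epsilon_0>0$.

As in \cite{LJZZ}, ions of valence $z_i=\pm1$ have chemical potentials
$z_i\psi+\log c_i+\alpha_0\one_E$, with $\alpha_0\ge0$. We impose
$c_i=c^\infty>0$ on $\Gamma_{\rm in}$ and zero ionic flux on the rest of
$\partial\Omega$. The chemical potentials of a steady state are then constant,
whatever the diffusivities, so $c_i=c^\infty\exp(-z_i\psi-\alpha_0\one_E)$. With
$f(t):=2c^\infty\sinh t$, the PNP system reduces to
\begin{equation}\label{PB}
\int_\Omega\epsilon_E\nabla\psi\cdot\nabla\zeta
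+e^{-\alpha_0\one_E}f(\psi)\zeta\dd x=0\quad\forall\zeta\in H^1_{d,0},
\qquad\psi|_{\Gamma_{\rm in}}=0,\quad\psi|_{\Gamma_2}=g.
\end{equation}
By symmetry we take $g>0$. Convexity and the maximum principle give a unique
bounded solution, and $0\le\psi\le g$. The magnitude of the net ionic charge is
\[
\mathcal Q(E):=\int_\Omega e^{-\alpha_0\one_E}f(\psi)\dd x.
\]
The model differs from that of \cite{LJZZ} in three ways. The interface is
sharp, the collector does not absorb ions, and the separator keeps the electrode
away from the reservoir.

Let $\psi_\infty=g$ in $D$. In $S$ let $\psi_\infty(x_1)$ solve
$\epsilon_0\psi_\infty''=f(\psi_\infty)$ with $\psi_\infty(-s)=0$ and
$\psi_\infty(0)=g$. Since $q_0:=\epsilon_0\psi_\infty'(0-)>0$, this is a
supersolution of \eqref{PB}. Hence $\psi\le\psi_\infty$, and $\mathcal Q(E)$ is
at most the \emph{saturation charge}
\[
\mathcal Q_\infty:=f(g)\big(V_0+e^{-\alpha_0}(1-V_0)\big)+\int_Sf(\psi_\infty)\dd x.
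\]
We study the deficits
\[
\delta(E):=\mathcal Q_\infty-\mathcal Q(E),\qquad
\delta_*:=\inf_{E\in\mathcal A(a)}\delta(E),\qquad\text{with}\quad X:=\epsilon_ma^2.
\]
Unless stated otherwise, $c,C>0$ depend only on $\epsilon_0,c^\infty,g,V_0,s$.
All cubes are parallel to the axes, and $c_Q$ is the center of a cube $Q$. We
use the standard slicing and isoperimetric properties of sets of finite
perimeter \cite{AFP}.

\subsection{Flux and area estimates}
The charge is not the energy of \eqref{PB}, but it can be compared with
quadratic energies from both sides.

\begin{Lemma}\label{flux}
Let $E$ be an electrode and $\delta=\delta(E)$.

(i) Put $q_*=\max\{q_0/f(g),s/2\}$ and $\mu=\one_D\dd x+q_*\HH^2|_\Sigma$. If
$\sigma\in L^2(\Omega;\R^3)$ satisfies
$\int\sigma\cdot\nabla\zeta=\int\zeta\dd\mu$ for all $\zeta\in H^1_{d,0}$, then
$\delta\le(ff')(g)\int_\Omega|\sigma|^2/\epsilon_E$.

(ii) For $\tau\in(0,g)$ there are $G\subset D\setminus E$ and
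$\sigma\in L^2(D;\R^3)$ such that
\[
-\dv\sigma=\one_G\ \text{ in }D,\qquad|(D\setminus E)\setminus G|\le C_\tau\delta,
\qquad\int_D\frac{|\sigma|^2}{\epsilon_E}\le\frac{\delta}{(ff')(g-\tau)}.
\]
\end{Lemma}
\begin{proof}
Set $u=\psi_\infty-\psi\ge0$ and write $f(\psi_\infty)-f(\psi)=ku$ with
$0\le k\le f'(g)$. Then $\delta=\int_\Omega e^{-\alpha_0\one_E}ku$ and
\[
\int_\Omega\epsilon_E\nabla u\cdot\nabla\zeta+\int_Sku\zeta
=\int_De^{-\alpha_0\one_E}f(\psi)\zeta+q_0\int_\Sigma\zeta
\qquad\forall\zeta\in H^1_{d,0}.
\]
(i) Let $w\in H^1_{d,0}$ solve
$\int\epsilon_E\nabla w\cdot\nabla\zeta=\int\zeta\dd\mu$. By comparison,
$0\le u\le f(g)w$. The average of $w$ over $\omega$ is affine on $(-s,0)$, so
$\int_Sw=\frac s2\int_\Sigma w$. Thus $\delta\le(ff')(g)\int w\dd\mu$. Since
$\int w\dd\mu=\int\epsilon_E|\nabla w|^2=\int\sigma\cdot\nabla w$, the
Cauchy--Schwarz inequality gives the claim.

(ii) Take $G=\{u\le\tau\}\cap(D\setminus E)$. On the rest of $D\setminus E$ we
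have $ku\ge f(g)-f(g-\tau)$, which gives the volume bound. Let $w\in H^1_{d,0}$
now solve $\int\epsilon_E\nabla w\cdot\nabla\zeta+\int_Skw\zeta=\int_G\zeta$, and
put $\sigma=\epsilon_E\nabla w$. By comparison, $f(g-\tau)w\le u$. Also
$k\ge f'(g-\tau)$ on $G$. Therefore
$\int|\sigma|^2/\epsilon_E\le\int_Gw\le\delta/(ff')(g-\tau)$.
\end{proof}

Next we show that only the excess area is available away from the flat interface.

\begin{Lemma}\label{excess}
For $h\in(0,V_0)$ there is $a_h>0$ such that, if $a\le a_h$ and
$E\in\mathcal A(a)$, then $P(E;D_h)\le a$ and $|E\cap D_h|\le C\sqrt a$.
\end{Lemma}
\begin{proof}
Assume $a\le1/4$. Let $m(t)$ and $p(t)$ be the area and the perimeter in
$\omega$ of the slice $\widetilde E\cap\{x_1=t\}$. Let $F(t)$ be the perimeter
of $\widetilde E$ in $(-\infty,t)\times\omega$, and let $\nu$ be its inner
normal. On the reduced boundary, $\int\nu_1=1$, so $\int(1-\nu_1)\le a$, and
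$m(t)=\int_{\{x_1<t\}}\nu_1$. Consequently, for a.e.\ $t<t'$,
\[
F(t)\le m(t)+a,\qquad m(t')\ge m(t)-a,\qquad
\int p\dd t=\int\sqrt{1-\nu_1^2}\dd\HH^2\le2\sqrt a.
\]
Moreover, $p\ge c\min\{m,1-m\}^{1/2}$. Fix $h'\in(h,V_0)$. Suppose $m>1/2$ on a
subset of $(0,h')$ of positive measure. Then $m\ge1/4$ and $1-m\le Cp$ on
$(h',1)$, so $|E|\ge1-h'-C\sqrt a$. This is impossible for small $a$. Hence
$p\ge c\sqrt m$ on $(0,h')$, which gives the volume bound and
$F'\ge p\ge c\sqrt{(F-a)_+}$. If $F(h)>a$, integration yields
$\sqrt{F(t)-a}\ge c(t-h)$ on $(h,h')$. Then $\int p\ge c(h'-h)^2$, which is again
impossible for small $a$.
\end{proof}

We also use a dyadic form of the boxing inequality \cite{Gustin}.

\begin{Lemma}\label{box}
Let $Q$ be an open cube with $|E\cap Q|\le|Q|/2$. Up to a null set, $E\cap Q$ is
covered by nonoverlapping subcubes $B_i$ of sides $r_i$ with
$r_i^3/16<|E\cap B_i|\le r_i^3/2$ and $\sum r_i^2\le C_0P(E;Q)$, where $C_0$ is
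absolute.
\end{Lemma}
\begin{proof}
Subdivide $Q$ dyadically, and stop at a cube as soon as $E$ fills more than half
of one of its children. Almost every point of $E\cap Q$ lies in a stopping cube.
Apply the relative isoperimetric inequality in each of them.
\end{proof}

Whenever a part of $E$ is covered by cubes $B_i$ of sides $r_i$, we split it
into disjoint sets $E_i\subset B_i$ and put $m_i=\int_{E_i}|\sigma|$. Since
$m_i^2\le r_i^3\int_{E_i}|\sigma|^2$, H\"older's inequality gives, for any set
$I$ of indices,
\begin{equation}\label{holder}
\sum_Ir_i^{1/3}m_i^{2/3}\le\Big(\sum_Ir_i^2\Big)^{2/3}
\Big(\sum_I\int_{E_i}|\sigma|^2\Big)^{1/3}.
\end{equation}

\subsection{Transport networks}
Write $[x]$ for the unit mass at $x$ and $\|b\|$ for the total variation of a
measure. A \emph{network} is a finite directed graph with straight edges $e$,
from $e^-$ to $e^+$, of lengths $L_e$ and fluxes $q_e>0$. Edges may overlap. Its
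boundary is $\sum q_e([e^+]-[e^-])$ and its cost is $\sum q_e^{2/3}L_e$. For a
finitely supported measure $b$ of total mass zero, let $d(b)$ be the infimal
cost of a network with boundary $b$ \cite{Gilbert,Xia}. The function $d$ is
subadditive, satisfies $d(tb)=|t|^{2/3}d(b)$, and scales like a length.

Divide the unit cube $D$ into $n^3$ equal cubes $Q$, and define
\begin{equation}\label{beta}
\Theta_n:=n^{-3}\sum_Q[c_Q]-[c_D],\qquad
\beta:=\inf_{n=2,4,8,\dots}\frac{d(\Theta_n)}{\log n},\qquad
A_*:=\frac\pi2(ff')(g)(\beta V_0)^3.
\end{equation}
Thus $A_*=\pi(c^\infty)^2\sinh(2g)(\beta V_0)^3$. The star with $n=2$ gives
$\beta\le\sqrt3/(2\log2)$. Positivity of $\beta$ will follow from
Theorems~\ref{upper} and \ref{law}; compare \cite{Bethuel}. The next facts are
standard in branched transport, and we include their short proofs.

\begin{Lemma}\label{net}
(i) If $b$ is supported in $2^{-k}\mathbb Z^3\cap\overline D$, then
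$d(b)\le C(k+1)\|b\|^{2/3}$.

(ii) If $b$ is supported in $\partial D\cup\{c_D\}$, then $d(b)\le C\|b\|^{2/3}$.
If a bounded sequence of such measures $b_k$ tends weakly to zero, then
$d(b_k)\to0$.

(iii) Given finitely many rectifiable arcs from $x_j$ to $y_j$, let $N(x)$ be the
number of them containing $x$. Then
$d(\sum_j([y_j]-[x_j]))\le\int N^{2/3}\dd\HH^1$.
\end{Lemma}
\begin{proof}
Distribute $b$ to the nodes of $2^{-j}\mathbb Z^3$ with the trilinear hat
functions, and call the result $b^j$. One passes from $b^{j+1}$ to $b^j$ along
$O(8^j)$ edges of length $O(2^{-j})$ and total flux at most $\|b\|$. By
H\"older's inequality this costs at most $C\|b\|^{2/3}$, which proves (i). In
case (ii) there are only $O(4^j)$ edges, and the cost is at most
$C2^{-j/3}\|b\|^{2/3}$. Hence $d(b-b^j)\le C2^{-j/3}\|b\|^{2/3}$. For fixed $j$,
weak convergence gives $d(b_k^j)\to0$, and (ii) follows.

For (iii), let $T$ be the sum of the arcs as an integral current, and let
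$0<\kappa<1$. By \cite[4.2.20]{Federer} there are an integral polyhedral chain
$T'$ and a $(1+\kappa)$-Lipschitz diffeomorphism $\Phi$, with
$|\Phi-\mathrm{id}|\le\kappa$, such that $T'-\Phi_\#T$ and its boundary have mass
at most $\kappa$. Multiplicities are integers, so $\partial T'=\Phi_\#\partial T$
and the cost of $T'$ is at most $(1+\kappa)\int N^{2/3}\dd\HH^1+\kappa$. Reconnect
the endpoints and let $\kappa\to0$.
\end{proof}

\section{Electrode construction}
Our electrode is a flat slab together with thin trees. Each tree ends in leaves
which deliver flux to small squares. The leaves avoid the logarithmic loss that
a field concentrating on isolated thin wires would cause.

\begin{Theorem}\label{upper}
For every $\kappa>0$ there is $C_\kappa$ such that, whenever $X\ge C_\kappa$,
\[
\delta_*\le(A_*+\kappa)\frac{\log^3X}{X}+\frac{C_\kappa}{\epsilon_m}.
\]
\end{Theorem}
\begin{proof}
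It suffices to obtain $A_*+O(\kappa)$ in place of $A_*+\kappa$ for small
$\kappa$. Constants $C$ may depend on $\kappa$, but not on the parameters
$\lambda>0$ and $N\in\mathbb N$ chosen in Step~5.

\emph{Step 1 (The skeleton)}: Choose $n$ and a network with boundary $\Theta_n$
and cost less than $\mathcal M:=(\beta+\kappa)\log n$. After projecting its
vertices onto the convex hull of the support of $\Theta_n$, it lies inside $D$.
Let $M$ be an integer, fixed in Step~4. Make $M$ versions
$\mathcal T_0,\dots,\mathcal T_{M-1}$ by breaking each edge at a generic point
near its midpoint. Their costs remain below $\mathcal M$, and no two of all their
edges are parallel.

Put $\ell_k=n^{-k}$. Fix $h\in(V_0,\min\{1,V_0+\kappa\})$ which is a multiple of
some $\ell_{k_0}$. For $k_0\le k<N$, \emph{generation $k$} has a copy of
$\mathcal T_{k\bmod M}$ in each of the $h\ell_k^{-3}$ cubes of side $\ell_k$
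tiling $D_h$. Lengths are multiplied by $\ell_k$ and fluxes by $\ell_k^3$. Each
generation therefore costs at most $h\mathcal M$.

A \emph{leaf} of flux $q$ in a cube joins its center to the centers of the four
dyadic children adjacent to its left face (the face with least $x_1$), with
fluxes $q/4$. The same is repeated indefinitely in these children. In a cube of
side $\ell$, level $i$ of the leaf costs at most $C\ell q^{2/3}2^{-i/3}$. Put a
leaf of flux $\ell_N^3$ in each cube of side $\ell_N$ tiling $D_h$, and a leaf of
flux $q_*$ in $D$. Feed the last leaf and each root of generation $k_0$ by its
own \emph{trunk}, an edge parallel to the $x_1$-axis starting at $x_1=2$.

\emph{Step 2 (The electrode)}: Let $\lambda_k=\min\{\lambda,c_0\ell_k^{-1/2}\}$,
where $c_0>0$ is small. An edge of generation $k$ receives the radius
$r_e=\lambda_kq_e^{2/3}$. Use the same formula with $k=N$ for the small leaves,
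with $k=0$ for the large leaf and its trunk, and with $k=k_0$ for the other
trunks. The \emph{tube} of $e$ is its $r_e$-neighborhood. For small $c_0$ we have
$r_e\le L_e$, the trunk tubes lie in $(0,\infty)\times\omega$, and every other
tube lies in the cube of its copy or leaf. Edges joined at a vertex have
comparable radii; accidental intersections are not regarded as vertices.

A tube has area $2\pi r_eL_e+4\pi r_e^2$. Generation $k$ thus has area at most
$\lambda(2\pi h\mathcal M+C\ell_k^{1/2})$ and volume at most $Cc_0^2\ell_k$.
Leaves and trunks have total area at most $C\lambda$ and volume at most $Cc_0^2$.
Choose $c_0$ so that the total volume is less than $h-V_0$. Let $E$ be the part
in $D$ of the union of all tubes and $\{x_1>h_0\}$. By continuity, some
$h_0\in[V_0,h]$ gives $|D\setminus E|=V_0$. With $Z:=h\mathcal MN$,
\begin{equation}\label{area}
P(E)\le1+\lambda(2\pi Z+C).
\end{equation}

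\emph{Step 3 (The flux)}: The probability density $\pi^{-2}(1-|x|^2)^{-1/2}$ on
the unit ball has integral $1/\pi$ along every chord. Truncating and normalizing
it gives a bounded radial probability density $\varphi$ with
$\int_{\R^2}(\int_\R\varphi(y,t)\dd t)^2\dd y\le(1+\kappa)/\pi$. Put
$\varphi_r=r^{-3}\varphi(\cdot/r)$, and let $r_v$ be the least radius at a vertex
$v$. Convolve the oriented segment $e$, of multiplicity $q_e$, with
$\varphi_{r_e}$. At each endpoint $v$ add the radial field that changes the end
charge from $\varphi_{r_e}$ to $\varphi_{r_v}$. The resulting field $\sigma_e$ is
supported in the tube and satisfies
\begin{gather*}
-\dv\sigma_e=q_e\big(\varphi_{r_{e^+}}(\cdot-e^+)-\varphi_{r_{e^-}}(\cdot-e^-)\big),\\
|\sigma_e|\le\frac{Cq_e}{r_e^2},\qquad
\int|\sigma_e|^2\le(1+\kappa)\frac{q_e^2L_e}{\pi r_e^2}+\frac{Cq_e^2}{r_e}.
\end{gather*}
Here we used Young's inequality along the edge. Step~4 shows that
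$\sigma^T=\sum_e\sigma_e$ converges in $L^2$. The end charges cancel at interior
vertices, and those at level $i$ of a leaf converge weakly to a uniform measure
on its left face. Tested against $H^1_{d,0}$, the field $\sigma^T$ therefore
delivers $q_*\HH^2|_\Sigma$, together with $\ell_N\HH^2$ on the left face of each
small cube.

In a small cube with left face in $\{x_1=t\}$ set $\sigma'=(t+\ell_N-x_1,0,0)$. In
$D\setminus D_h$ set $\sigma'=(h-x_1,0,0)$, and in $S$ set $\sigma'=0$. Then
$\sigma^T+\sigma'$ is admissible in Lemma~\ref{flux}(i), and
$\int|\sigma'|^2/\epsilon_E\le C\ell_N^2+1/\epsilon_m$.

\emph{Step 4 (The energy)}: Let $\sigma_k$ be the field of generation $k$. Then
$\|\sigma_k\|_\infty\le C\lambda_k^{-2}\ell_k^{-1}$ and $\|\sigma_j\|_1\le C\ell_j$,
with $C$ independent of $M$. We can therefore fix $M$ so that
\[
2\sum_{j\ge k+M}\int|\sigma_k||\sigma_j|\le Cn^{-M}\lambda_k^{-2}
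\le\frac{\kappa h\mathcal M}{\pi\lambda_k^2}.
\]
Consider an edge of generation $k$ and a different edge of a generation
$j\in[k,k+M)$ in the same cube of side $\ell_k$. There are $O(\ell_k^{-3})$ such
pairs. The two edges are not parallel, and their directions come from a finite
list. Their tubes thus overlap in volume at most $C(\lambda_k\ell_k^2)^3$, and
both fields are bounded by $C\lambda_k^{-2}\ell_k^{-1}$. These cross terms, and
the terms $Cq_e^2/r_e$ of generation $k$, sum to at most
$C\ell_k/\lambda_k\le C\lambda_k^{-2}\ell_k^{1/2}$. Since
$\lambda_k^{-2}\le\lambda^{-2}+C\ell_k$, we obtain
\[
\Big\|\sum_k\sigma_k\Big\|_2^2\le\lambda^{-2}\big((1+2\kappa)Z/\pi+C\big)+C.
\]
The tubes at level $i$ of the leaves have bounded overlap, so their field has
squared norm at most $C(\lambda^{-2}+1)2^{-i/3}$. These norms are summable.
Leaves and trunks together have squared norm at most $C(\lambda^{-2}+1)$.

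\emph{Step 5 (Choice of parameters)}: Take $N=\lceil\log X/(2\log n)\rceil$, and
choose $\lambda$ so that the right-hand side of \eqref{area} is $1+a$. Then
$\ell_N^2\le1/X$ and $Z\le\frac12(V_0+\kappa)(\beta+\kappa)\log X+C$. Apply
$(x+y)^2\le(1+\kappa)x^2+Cy^2$ and Lemma~\ref{flux}(i) to get
\[
\delta(E)\le(1+2\kappa)^2(ff')(g)\frac{4\pi Z^3}{X}
+C\frac{\log^2X}{X}+\frac C{\epsilon_m}.
\]
This proves the theorem.
\end{proof}

\section{Storage bounds}
In this section $G$ and $\sigma$ come from Lemma~\ref{flux}(ii) with $\tau=g/2$.
With $\delta=\delta(E)$, they satisfy
\begin{equation}\label{apriori}
\int_D|\sigma|^2\le C\epsilon_m\delta,\qquad\int_{D\setminus E}|\sigma|\le C\sqrt\delta.
\end{equation}

\subsection{Scaling law}
The flux must reach most cubes of every size larger than $\sqrt\delta$. The next
lemma expresses this one scale at a time.

\begin{Lemma}\label{scale}
Put $v=V_0/16$. Let $U\subset D$ be open, and suppose that the points of $G$ at
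distance more than $R_0$ from $\R^3\setminus U$ have volume at least $v$. Let
$E\cap U$ be covered, up to a null set, by cubes $B_i$ with $\sum r_i^3\le v/48$.
Then
\begin{equation}\label{onescale}
\sum_i\min\{r_i\ell^2,m_i/\ell\}\ge v/24
\qquad\text{for }C\sqrt\delta\le\ell\le R_0/2.
\end{equation}
\end{Lemma}
\begin{proof}
Let $Q_x$ be the cube of side $\ell$ centered at $x$. For a.e.\ $x$ with
$\overline{Q_x}\subset U$, the divergence theorem and the bound
$|G\cap Q_x|\le\ell^3$ give
\[
|G\cap Q_x|\le\int_{\partial Q_x\setminus E}|\sigma|
+\sum_i\min\Big\{\ell^3,\int_{\partial Q_x\cap E_i}|\sigma|\Big\}.
\]
Integrate in $x$. The left-hand side gives at least $v\ell^3$. For any set $A$ we
have $\int\!\int_{\partial Q_x\cap A}|\sigma|\dd\HH^2\dd x\le6\ell^2\int_A|\sigma|$.
The centers for which $\partial Q_x$ meets $B_i$ have volume at most
$6r_i(\ell+r_i)^2\le12r_i\ell^2+12r_i^3$. Hence
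\[
v\le\frac6\ell\int_{D\setminus E}|\sigma|+12\sum_ir_i^3
+12\sum_i\min\{r_i\ell^2,m_i/\ell\},
\]
and \eqref{apriori} completes the proof.
\end{proof}

We sum over scales using two elementary integrals. For $T,M\ge0$ and
$J=T^{1/3}M^{2/3}$,
\begin{equation}\label{integrals}
\int_0^\infty\min\{T\ell^2,M/\ell\}\frac{\dd\ell}\ell=\frac32J,\qquad
\int_0^\infty\min\{1,T\ell^2,M/\ell\}\frac{\dd\ell}\ell\le\frac32\log(1+3J).
\end{equation}
Indeed, the second integral is $\frac32J$ for $J\le1$ and $\frac32(1+\log J)$ for
$J\ge1$.

\begin{Theorem}\label{law}
For all $\epsilon_m\ge\epsilon_0$ and $a\ge0$,
\[
c\Big(\frac1{\epsilon_m}+\frac{\log^3(e+X)}{1+X}\Big)\le\delta_*\le
C\Big(\frac1{\epsilon_m}+\frac{\log^3(e+X)}{1+X}\Big).
\]
\end{Theorem}
\begin{proof}
The upper bound follows from Theorem~\ref{upper} and $\delta_*\le f(g)|\Omega|$.
For the lower bound let $E\in\mathcal A(a)$. We may assume that $\delta$ is below
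a small constant.

\emph{Step 1 (The term $1/\epsilon_m$)}: We have $|G|\ge V_0/2$. Test
$-\dv\sigma=\one_G$ with a fixed nonnegative function in $C_c^\infty(D)$ that
equals $1$ outside a set of volume $V_0/4$. This gives $\int|\sigma|^2\ge c$, so
$\delta\ge c/\epsilon_m$.

\emph{Step 2 (Summation over scales)}: There is a box $B$ with $P(E;B)\le Ca$ and
$|B\setminus E|\ge V_0/8$. For small $a$, use Lemma~\ref{excess} and take $B=D_h$
with a fixed dyadic rational $h\in[V_0/4,V_0/2]$. Otherwise take $B=D$. Tile $B$
by open cubes whose side $R$ is the largest power of $2$ below $c_1/(1+a)$, where
$c_1$ is small. Let $U$ be the union of the tiles in which $E$ has density at
most $1/2$. The Poincar\'e inequality in each tile gives
\[
|E\cap U|+|B\setminus(U\cup E)|\le CRa\le Cc_1.
\]
Lemma~\ref{box} covers $E\cap U$ by cubes with $\sum r_i^2\le Ca$ and
$\sum r_i^3\le Cc_1$. The points within $R_0:=c_1R$ of a tile boundary have volume
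at most $6c_1$. Thus Lemma~\ref{scale} applies for small $c_1$ and $\delta$.
Integrate \eqref{onescale} against $\mathrm d\ell/\ell$. By \eqref{integrals},
\eqref{holder} and \eqref{apriori},
\begin{equation}\label{master}
\log\frac{c}{(1+a)\sqrt\delta}\le C(X\delta)^{1/3}.
\end{equation}

\emph{Step 3 (Conclusion)}: If $X$ is bounded, so is $a$, and \eqref{master} gives
$\delta\ge c$. Let $X$ be large. If $a^2\ge\log^3X$, then
$X^{-1}\log^3X\le1/\epsilon_m$ and Step~1 suffices. The case $\delta\ge X^{-1/2}$
is immediate. In the remaining case the left-hand side of \eqref{master} is at
least $\frac18\log X$, so $\delta\ge cX^{-1}\log^3X$.
\end{proof}

Saturation therefore occurs exactly when $\epsilon_m\to\infty$ and
$\epsilon_ma^2\to\infty$. Once $a$ exceeds $\log^{3/2}(e+\epsilon_m)$, further area
improves the deficit by at most a constant factor. Comparison with
Theorem~\ref{upper} also shows that $\beta>0$.

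\subsection{Necessity of hierarchy}
We measure the thicknesses of an electrode by the side lengths in a covering.
Rods or plates of a single thickness can be covered by equal cubes with
$\sum r_i^2$ comparable to the sum of their areas. For small $a$,
Lemmas~\ref{excess} and \ref{box} cover $E\cap D_{V_0/2}$ with $\sum r_i^2\le C_0a$
for every $E\in\mathcal A(a)$. The following theorem holds for \emph{every}
covering.

\begin{Theorem}\label{hier}
There are $a_0,X_0>0$ with the following property. Let $a\le a_0$ and
$X=\epsilon_ma^2\ge X_0$. Let $E$ be an electrode such that $E\cap D_{V_0/2}$ is
covered, up to a null set, by cubes with $\sum r_i^2\le a$.

(i) If the $r_i$ take at most $m$ values, where $1\le m\le\log X$, then
$\delta(E)\ge c\,m^3X^{-m/(m+1)}$.

(ii) Suppose $\delta(E)\le KX^{-1}\log^3X$. Then the $r_i$ take at least
$c_K\log X$ values. Moreover, for $0\le\theta_1<\theta_2\le1$,
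\[
\sum_{aX^{-\theta_2}\le r_i\le aX^{-\theta_1}}r_i^2
\ge cK^{-1/2}(\theta_2-\theta_1)^{3/2}a.
\]
In (ii), $X$ is assumed large in terms of $K,\theta_1,\theta_2$.
\end{Theorem}
\begin{proof}
In both parts we may assume $\delta\le X^{-1/2}$; for (i), note that
$m^3X^{-m/(m+1)}\le CX^{-1/2}$. Since $\sum r_i^3\le a^{3/2}$, Lemma~\ref{scale}
applies with $U=D_{V_0/2}$ and a constant $R_0$.

(i) Let $T_j$ and $M_j$ be the sums of $r_i$ and $m_i$ over the cubes with the
$j$th side length. If there are $n_j$ such cubes, of side $r$, then $T_jM_j^2$ is
at most $(n_jr^2)^2$ times the integral of $|\sigma|^2$ over their sets $E_i$.
Hence $\sum_jT_j^{1/3}M_j^{2/3}\le C(X\delta)^{1/3}$. By \eqref{onescale},
$\sum_j\min\{1,CT_j\ell^2,CM_j/\ell\}\ge1$ for $C\sqrt\delta\le\ell\le R_0/2$. The
second integral in \eqref{integrals} and concavity give
\[
\log(c/\delta)\le3m\log\big(1+C(X\delta)^{1/3}/m\big).
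\]
As $\log(c/\delta)\ge\frac14\log X\ge m/4$, this implies
$X\delta\ge cm^3\delta^{-1/m}$, and (i) follows.

(ii) If there are $m\le\log X$ values, (i) gives $e^{t/2}\le CKt^3$ for
$t=m^{-1}\log X$. This proves the first claim. Next take
$X^{-\theta_2/2}\log^2X\le\ell\le X^{-\theta_1/2}/\log X$. The cubes with
$r_i>aX^{-\theta_1}$ contribute at most $X^{\theta_1}\ell^2=o(1)$ to
\eqref{onescale}. Those with $r_i<aX^{-\theta_2}$ have total volume at most
$a^2X^{-\theta_2}$, so they contribute at most
$C(X^{1-\theta_2}\delta)^{1/2}/\ell=o(1)$. Let $A$ be the sum of $r_i^2$ over the
remaining cubes. Integrating their contribution and using \eqref{holder} gives
$c(\theta_2-\theta_1)\log X\le(A^2\epsilon_m\delta)^{1/3}$, which is the second claim.
\end{proof}

\section{Sharp asymptotics}
We now replace an arbitrary electrode by a network, with a relative loss tending
to zero. The replacement is made in cubes where the electrode has small density.
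The estimate is homogeneous in the flux, so it treats branches of all generations
at once.

\subsection{Local network approximation}
Let $Q$ be an open cube of side $\ell$, and let $E\subset Q$ have finite
perimeter. Let $\sigma\in L^2(Q;\R^3)$ have bounded divergence and an outer normal
trace $\sigma_n\in L^1(\partial Q)$. Divide $\partial Q$ into squares $Y$ of side
$\ell'$ and centers $c_Y$, and put
\begin{gather*}
b_Q:=\sum_Y\Big(\int_Y\sigma_n\Big)[c_Y]-\Big(\int_Q\dv\sigma\Big)[c_Q],\qquad
J_Q:=\Big(\frac{P(E;\R^3)^2}{4\pi}\int_E|\sigma|^2\Big)^{1/3},\\
F_Q:=\int_{\partial Q}|\sigma_n|,\qquad
\Lambda_Q:=\int_Q|\dv\sigma|+\frac1\ell\int_{Q\setminus E}|\sigma|.
\end{gather*}

\begin{Lemma}\label{local}
For every $\kappa>0$ there are $\eta,C_\kappa>0$ such that, if $|E|\le\eta\ell^3$ and
$\ell'\le\eta\ell$, then
\[
d(b_Q)\le(1+\kappa)J_Q+\kappa\ell F_Q^{2/3}+C_\kappa\ell\Lambda_Q^{2/3}.
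\]
\end{Lemma}

The right-hand side does not control $\|\sigma\|_{L^1}$, so we take limits of
curves rather than fields. We use two known results.
\begin{itemize}
\item \cite[Theorem C]{Smirnov}. Let $\sigma\in L^1(\R^3;\R^3)$, and suppose
$\dv\sigma$ is a finite measure. Then there is a finite measure $\Pi$ on simple
rectifiable curves with $\int\HH^1|_\gamma\dd\Pi\le|\sigma|\dd x$, whose initial and
final points have distributions $(\dv\sigma)^+$ and $(\dv\sigma)^-$.
\item \cite[Lemma 4.1]{AB}. Give the continuous curves in a compact set the
uniform distance modulo reparametrization. A family is relatively compact if, for
each $r>0$, its curves can be cut into a uniformly bounded number of pieces of
diameter at most $r$.
\end{itemize}
The idea of deducing rectifiability from atomic slices comes from \cite{White}.

\begin{proof}
By scaling, $Q$ is the unit cube. Suppose the claim fails for $E_k,\sigma_k$ with
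$\eta=1/k$ and $C_\kappa=k$. Multiply $\sigma_k$ by a constant so that $d(b_k)=1$,
and extend it by zero. Then
\[
J_k\le(1+\kappa)^{-1},\qquad F_k\le\kappa^{-3/2},\qquad\Lambda_k\to0,\qquad|E_k|\to0.
\]
Choose $\lambda_k>0$ so that the measure
\[
\mathcal E_k:=\frac23\lambda_k|\nabla\one_{E_k}|
+\frac{|\sigma_k|^2}{12\pi\lambda_k^2}\one_{E_k}\dd x
\]
has mass at most $J_k+1/k$. This is possible since the infimum of its mass over
$\lambda_k$ is $J_k$. Along a subsequence $\mathcal E_k\rightharpoonup\mathcal E$,
with $\|\mathcal E\|\le(1+\kappa)^{-1}$. The isoperimetric inequality gives
$\lambda_k|E_k|\le C|E_k|^{1/3}\to0$. We shall prove that $\|\mathcal E\|\ge1$.

\emph{Step 1 (Slices)}: Fix a unit vector $\xi$. Let $H_t=\{x\cdot\xi=t\}$,
$E_k^t=E_k\cap H_t$ and $\nu_k^t=|\sigma_k|\HH^2|_{H_t}$. Define $\mathcal E_k^t$
like $\mathcal E_k$, using the planar perimeter of $E_k^t$ and $\HH^2|_{H_t}$. Then
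$\int\mathcal E_k^t\dd t\le\mathcal E_k$. Let $0\le\chi\le1$ be Lipschitz and
supported in a closed set $Z$. Use Cauchy--Schwarz, the sharp planar inequality
$\sqrt{4\pi}\|w\|_2\le|\nabla w|(\R^2)$ for $w=\chi\one_{E_k^t}$, and the
arithmetic--geometric mean inequality. For a.e.\ $t$ they give
\begin{equation}\label{slice}
\Big(\int_{E_k^t}\chi|\sigma_k|\dd\HH^2\Big)^{2/3}
\le\mathcal E_k^t(Z)+\operatorname{Lip}(\chi)\,\lambda_k\HH^2(E_k^t).
\end{equation}

\emph{Step 2 (A limit measure on curves)}: Let $\Pi_k$ be Smirnov's measure for
$\sigma_k$. Its mass is at most $F_k+\Lambda_k$. By the area formula, for a.e.\ $t$
and all Borel sets $A$,
\begin{equation}\label{cross}
\int\#(\gamma\cap H_t\cap A)\dd\Pi_k\le\nu_k^t(A).
\end{equation}
Fix $r>0$. By \eqref{slice} with $\chi=1$ and the bound on $\Lambda_k$, each
interval $[jr,(j+1)r]$ contains such a $t$ with $\|\nu_k^t\|\le C(r)$. Choose these
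planes in the three coordinate directions. They cut every curve into pieces of
diameter at most $4r$, and the $\Pi_k$-integral of the number of pieces is bounded
uniformly in $k$. Markov's inequality for $r=2^{-i}$, $i\in\mathbb N$, and the
compactness criterion show that $(\Pi_k)$ is tight. Pass to a subsequence with
$\Pi_k\rightharpoonup\Pi$.

Since $\Lambda_k\to0$, the endpoints $\gamma^\pm$ of $\Pi$-a.e.\ curve lie on
$\partial Q$. Since also $\ell'_k\to0$,
\[
b_k\rightharpoonup b:=\int([\gamma^+]-[\gamma^-])\dd\Pi.
\]
Lemma~\ref{net}(ii) and $d(b_k)=1$ imply $\Pi\ne0$. Below, $\gamma$ also denotes the
image of the curve. Put $\theta(x)=\Pi\{\gamma:x\in\gamma\}$. This function is
bounded and upper semicontinuous.

\emph{Step 3 (The limit slices are atomic)}: Fix $\xi$ and a continuous function
$\phi>0$. Along a subsequence, $\lambda_k\HH^2(E_k^t)\to0$ and
$\nu_k^t(H_t\setminus E_k)\to0$ for a.e.\ $t$. For a.e.\ $t$ we can then choose a
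further subsequence, depending on $t$, which attains the finite value
$\liminf_k\int\phi\dd\mathcal E_k^t$ and along which
$\mathcal E_k^t\rightharpoonup\mathcal E^t$ and $\nu_k^t\rightharpoonup\nu^t$. Pass
to the limit in \eqref{slice} and shrink the support of $\chi$. This gives
$\nu^t(A)\le\mathcal E^t(A)^{3/2}$ for compact $A$, and hence for Borel $A$. The
complement of the atoms of $\mathcal E^t$ can be partitioned into sets of
arbitrarily small $\mathcal E^t$-measure. So $\nu^t$ is concentrated on these atoms.

A continuous real function has only countably many local extreme values. Apply
this to $\xi\cdot\gamma$ and use Fubini's theorem. For a.e.\ $t$, $\Pi$-a.e.\ curve
then has the following property: if it meets $H_t$ inside an open set $U$, so do
all sufficiently close curves. Weak convergence and \eqref{cross} give
$\Pi\{\gamma\cap H_t\cap U\ne\emptyset\}\le\nu^t(\overline U)$. Exhausting $U$ and
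using outer regularity, we obtain
\[
\Pi\{\gamma\cap H_t\cap A\ne\emptyset\}\le\nu^t(A)\qquad\text{for all Borel sets }A.
\]
Thus $\theta(x)^{2/3}\le\mathcal E^t(\{x\})$ on $H_t$. Moreover, $\Pi$-a.e.\ curve
meets $H_t$ only in the countable set $H_t\cap\{\theta>0\}$. Fatou's lemma yields
\begin{equation}\label{atomic}
\int_\R\sum_{x\in H_t}\phi(x)\theta(x)^{2/3}\dd t\le\int\phi\dd\mathcal E.
\end{equation}

\emph{Step 4 (The limit network)}: Since $\theta$ is bounded, Step~3 gives
\[
\iint\#(\gamma\cap H_t)\dd t\dd\Pi=\int\sum_{x\in H_t}\theta(x)\dd t<\infty.
\]
Every continuous curve satisfies
$\HH^1(\gamma)\le C\sum_{j=1}^3\int\#(\gamma\cap\{x_j=t\})\dd t$. To see this, take
a maximal $2r$-separated subset of a nonconstant $\gamma$. For small $r$, each of
the disjoint $r$-balls around its points contains a piece of $\gamma$ whose
projection on some axis has length at least $r/\sqrt3$.

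Hence $\Pi$-a.e.\ $\gamma$ is a continuum of finite length. Such a set is
rectifiable and contains a rectifiable arc between any two of its points. By
Step~3 and the area formula in three directions, the finite measure
$\int\HH^1|_\gamma\dd\Pi$ is concentrated on $\{\theta>0\}$. Any point with
$\theta>0$ lies almost surely in the union of a sequence of independent samples
from $\Pi/\|\Pi\|$. By Fubini's theorem, one such union is a countably rectifiable
set $\mathcal R$ with $\HH^1(\gamma\setminus\mathcal R)=0$ for $\Pi$-a.e.\ $\gamma$.

Let $\mathsf t$ be a unit tangent to $\mathcal R$. As $\phi$ is arbitrary,
\eqref{atomic} says that
$\theta^{2/3}|\mathsf t\cdot\xi|\HH^1|_{\mathcal R}\le\mathcal E$ for every $\xi$.
Partition $\mathcal R$ into Borel sets on which $\mathsf t$ is nearly constant. It
follows that
\[
\int_{\mathcal R}\theta^{2/3}\dd\HH^1\le\|\mathcal E\|.
\]

\emph{Step 5 (Return to finite networks)}: Take new independent samples $\gamma_j$,
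and set $\hat b_k=k^{-1}\|\Pi\|\sum_{j\le k}([\gamma_j^+]-[\gamma_j^-])$. By
Lemma~\ref{net}(iii) and Jensen's inequality,
\[
\mathbb E\,d(\hat b_k)\le\int_{\mathcal R}\mathbb E\Big(\frac{\|\Pi\|}k
\sum_{j\le k}\one_{\gamma_j}\Big)^{2/3}\dd\HH^1
\le\int_{\mathcal R}\theta^{2/3}\dd\HH^1\le\|\mathcal E\|.
\]
Almost surely $\hat b_k\rightharpoonup b$. Then $d(b_k-\hat b_k)\to0$ by
Lemma~\ref{net}(ii), so $d(\hat b_k)\to1$. Fatou's lemma gives $\|\mathcal E\|\ge1$,
a contradiction.
\end{proof}

\subsection{Maximal charge storage}
\begin{Lemma}\label{global}
Consider a sequence of electrodes $E\in\mathcal A(a)$ with $a\to0$ and
$\delta=\delta(E)\to0$. Fix $\tau\in(0,g)$, $h<V_0$ and an open set $W\subset D_h$.
With $\sigma$ from Lemma~\ref{flux}(ii),
\[
J:=\Big(\frac{P(E;W)^2}{4\pi}\int_{E\cap W}|\sigma|^2\Big)^{1/3}
\ge\Big(\frac{\beta|W|}2-o(1)\Big)\log\frac1\delta.
\]
\end{Lemma}
\begin{proof}
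Lemmas~\ref{flux} and \ref{excess} give $|E\cap W|\to0$, $|W\setminus G|\to0$ and
$\int_{W\setminus E}|\sigma|=O(\sqrt\delta)$. Fix $\kappa\in(0,1/10)$ and take
$\eta\le\kappa^3$ from Lemma~\ref{local}. In this proof $C$ is an absolute constant.
Choose a finite union $W'\subset W$ of nonoverlapping closed dyadic cubes, whose
interior contains nonoverlapping closed dyadic cubes $K$ of a common side $L$ and
total volume at least $|W|-\kappa$. Put $E'=E\cap W'$. Eventually Lemma~\ref{box}
covers $E'$ by cubes $B_i\subset W'$ with $\sum r_i^2\le C_0P(E;W)$. Let $\rho$ be
the power of $2$ in $[\sqrt\delta,2\sqrt\delta)$.

\emph{Step 1 (An adapted partition)}: Call a ball $B(y,R)$ \emph{thick} if
$|E'\cap B(y,R)|>\eta R^3$. Define the $\frac1{10}$-Lipschitz function
\[
z(x):=\max\Big\{\frac\rho4,\ \sup_{B(y,R)\text{ thick}}\Big(R-\frac{|x-y|}{10}\Big)\Big\}.
\]
Thick balls have $R^3<|E'|/\eta$, so $\sup z\to0$. Vitali's covering lemma gives
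$|\{z>\rho/4\}|\le C|E'|/\eta\to0$. Choose powers of two $\ell_*>4\sup z$ with
$\ell_*\to0$. Translate the dyadic grid and the cubes $K$ by a vector uniformly
distributed in $[0,\ell_*]^3$, leaving $W'$, $z$ and the $B_i$ fixed. Eventually the
translated cubes, still called $K$, lie in $W'$.

Partition each $K$ into the maximal dyadic cubes $Q$ whose sides satisfy
$\ell_Q\le4z(c_Q)$. The parent of $Q$ violates this inequality, so the Lipschitz
bound gives
\[
\ell_Q\ge\rho,\qquad z<\ell_Q\le7z\quad\text{on }\overline Q.
\]
In particular $B(c_Q,\ell_Q)$ is not thick, and $|E\cap Q|\le\eta\ell_Q^3$. The cubes
with $\ell_Q>\rho$ lie in $\{z>\rho/4\}$, so their total volume tends to zero.

\emph{Step 2 (Choice of the translation)}: Put $z_i=z(c_{B_i})$. The ball of radius
$(16\eta)^{-1/3}r_i$ around $c_{B_i}$ is thick, so $r_i\le3\kappa z_i$. Every $Q$
touching $B_i$ therefore has $z_i/2\le\ell_Q\le14z_i$, and there are at most $C$ of
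them. Their faces lie in the union $\mathcal P_i$ of the planes of the translated
grid of mesh $t_i$, where $t_i$ is the least power of $2$ with $t_i\ge z_i/2$. The
number $t_i$ does not depend on the translation, and it divides $\ell_*$. Hence
\[
\mathbb P(\mathcal P_i\cap B_i\ne\emptyset)\le\frac{3r_i}{t_i},\qquad
\mathbb E\,\HH^2(\mathcal P_i\cap B_i)=\frac{3r_i^3}{t_i},\qquad
\mathbb E\int_{\mathcal P_i\cap E_i}|\sigma|=\frac{3m_i}{t_i}.
\]
By H\"older's inequality,
$\mathbb E(\int_{\mathcal P_i\cap E_i}|\sigma|)^{2/3}\le3r_i^{1/3}m_i^{2/3}/t_i$.
Summing over $i$ and using \eqref{holder}, we find
\[
\mathbb E\sum_Q\HH^2(E\cap\partial Q)\le C\kappa P(E;W),\qquad
\mathbb E\sum_Q\ell_Q\Big(\int_{E\cap\partial Q}|\sigma|\Big)^{2/3}\le CJ.
\]
All faces lie in the grid of mesh $\rho$, so also
$\mathbb E\sum_Q\int_{\partial Q\setminus E}|\sigma|=O(\sqrt\delta/\rho)=O(1)$. Fix a
translation for which these three sums are at most four times their means. We may
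take it generic, so that on every $\partial Q$ the traces of $\sigma$ and $\one_E$
are given by their restrictions.

\emph{Step 3 (Summing the local estimates)}: Apply Lemma~\ref{local} to $E\cap Q$ in
each $Q$, with one power of two $\ell'\le\eta\rho$ for all cubes. Step~2 and
H\"older's inequality give $\sum J_Q\le(1+C\kappa)J$. Since $\sum\ell_Q^3\le1$, we
have $\sum\ell_Qx_Q^{2/3}\le(\sum x_Q)^{2/3}$ for all $x_Q\ge0$. Use this for the
flux through $\partial Q\setminus E$, and for $\Lambda_Q$, whose sum is at most
$1+O(\sqrt\delta/\rho)$. We obtain
\begin{equation}\label{sum}
\sum_Qd(b_Q)\le(1+C\kappa)J+O(1).
\end{equation}

\emph{Step 4 (Comparison with the cell problem)}: Fix $K$. In $\sum_{Q\subset K}b_Q$
the masses on interior faces cancel. What remains is
$\nu:=\sum_{Q\subset K}|G\cap Q|[c_Q]$ and a measure on $\partial K$. Decompose any
network with this boundary into cycles and directed paths from negative to positive
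atoms. Keep only the paths ending at the points $c_Q$. The cost does not increase,
and the new boundary is $\nu-\nu'$, where $\nu'\ge0$ lies on $\partial K$ and
$\|\nu'\|=\|\nu\|\le1$. By Lemma~\ref{net}(ii),
\[
d\big(\nu-\|\nu\|[c_K]\big)\le\sum_{Q\subset K}d(b_Q)+C.
\]
Compare the measure on the left with the copy of $L^3\Theta_{L/\rho}$ in $K$. Their
difference lies on the lattice of mesh $\rho/2$. Its total variation is $o(1)$, by
Step~1 and $|W\setminus G|\to0$. Lemma~\ref{net}(i) and \eqref{beta} now give
\[
\sum_{Q\subset K}d(b_Q)\ge L^3d(\Theta_{L/\rho})-o(\log(1/\rho))
\ge(\beta|K|-o(1))\log(1/\rho).
\]
Sum over $K$, use \eqref{sum}, and let $\kappa\to0$.
\end{proof}

\begin{Theorem}\label{sharp}
As $a\to0$ and $X=\epsilon_ma^2\to\infty$,
\[
\sup_{E\in\mathcal A(a)}\mathcal Q(E)=\mathcal Q_\infty-(A_*+o(1))\frac{\log^3X}{X},
\qquad A_*=\pi(c^\infty)^2\sinh(2g)(\beta V_0)^3.
\]
Any sequence $E\in\mathcal A(a)$ attaining this expansion spreads its excess area
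uniformly: $P(E;B)/a\to|B|/V_0$ for every open box $B\subset D_h$ with $h<V_0$.
\end{Theorem}
\begin{proof}
Since $1/\epsilon_m=a^2/X$, Theorem~\ref{upper} gives
$\delta_*\le(A_*+o(1))X^{-1}\log^3X$. Conversely, let $E\in\mathcal A(a)$ satisfy
$\delta=O(X^{-1}\log^3X)$. Then $\log(1/\delta)\ge(1-o(1))\log X$. Take finitely many
disjoint nonempty open sets $W_j\subset D_h$, where $h<V_0$, and put
$p_j=P(E;W_j)/a$. By Lemma~\ref{excess}, eventually $\sum p_j\le1$.
Lemmas~\ref{global} and \ref{flux}(ii) give
\[
\frac{X\delta}{\log^3X}\ge(1-o(1))\frac\pi2(ff')(g-\tau)\,\beta^3
\sum_j\frac{|W_j|^3}{p_j^2}.
\]
Use the single set $D_h$, and then let $h\to V_0$ and $\tau\to0$. This proves the
expansion.

For the second claim use $W_1=B$ and $W_2=D_h\setminus\overline B$, and take the same
limits. With $v=|B|/V_0$, every limit point $p$ of $p_1$ satisfies
$v^3/p^2+(1-v)^3/(1-p)^2\le1$. The left-hand side has minimum $1$, attained only at
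$p=v$.
\end{proof}

\subsection{The penalized design problem}
Replacing the Ginzburg--Landau energy in the objective of \cite{LJZZ} by the area it
approximates \cite{Modica} gives $\mathcal W(E)=\gamma_0P(E)-\mathcal Q(E)$, with a
fixed $\gamma_0>0$.

\begin{Theorem}\label{penal}
Put $\Delta=(\gamma_0^2A_*/4)^{1/3}\epsilon_m^{-1/3}\log\epsilon_m$. As
$\epsilon_m\to\infty$,
\[
\inf_E\mathcal W(E)=\gamma_0-\mathcal Q_\infty+(1+o(1))\Delta.
\]
Any sequence of electrodes attaining this expansion satisfies
$\gamma_0(P(E)-1)\sim\frac23\Delta$ and
$\mathcal Q_\infty-\mathcal Q(E)\sim\frac13\Delta$.
\end{Theorem}
\begin{proof}
With $a=P(E)-1$ we have $\mathcal W(E)-\gamma_0+\mathcal Q_\infty=\gamma_0a+\delta(E)$.
So we must minimize $\gamma_0a+\delta_*$ over $a$. Write
$a=t\epsilon_m^{-1/3}\log\epsilon_m$. For fixed $t>0$ we have
$\log X\sim\frac13\log\epsilon_m$, and Theorem~\ref{sharp} gives
\begin{equation}\label{topt}
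\gamma_0a+\delta_*\sim\Big(\gamma_0t+\frac{A_*}{27t^2}\Big)\epsilon_m^{-1/3}\log\epsilon_m.
\end{equation}
Now take any sequence with $\gamma_0a+\delta_*=O(\Delta)$. Then $t$ is bounded, and
Theorem~\ref{law} gives $1+X\ge c/\Delta$. Hence $a\to0$ and
$\log X\sim\frac13\log\epsilon_m$, so \eqref{topt} holds along it as well. The bracket
has minimum $(\gamma_0^2A_*/4)^{1/3}$, attained only when its first term is twice its
second. Both claims follow.
\end{proof}

\section{Conclusion}
We have determined the optimal charge deficit up to constants for every area and
contrast, and to leading order in the regime selected by an area penalty at high
contrast. In this model a large interface is not needed: at high contrast, any excess
area much larger than $\epsilon_m^{-1/2}$ suffices for saturation. To attain the optimal
rate, a small excess area must be divided among logarithmically many thicknesses. To
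attain the optimal constant, it must also be spread uniformly through the electrolyte.
The value of $\beta$ remains unknown. Our theorems do not cover a fixed diffuse interface
width, an absorbing collector, or an electrode allowed to touch the reservoir.

\end{document}
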